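# Approximate QR Factorization of Network Matrices with Nearly Linearly Many Givens Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factorization $B=QR$ of the scaled incidence matrix that arises in Interior Point algorithms for Min Cost Flow problems. Our results hold for every connected network with $n$ nodes and $m$ arcs, all positive weights, and every node ordering. We prove that the entrywise absolute value of $Q$ has spectral norm $O(\log n)$, and that this is best possible. We also give a randomized algorithm, in exact arithmetic, that approximately triangularizes $B$, padded with zero rows, by Givens rotations. Its time and number of rotations are $m(\delta^{-1}\log(2m\chi/\varepsilon))^{O(1)}$. Here $\chi$ is the ratio of the largest to the smallest weight, $\varepsilon$ is the error in the range of $B$, and $\delta$ is the departure from triangular form. If polynomial construction time is allowed, $O(\delta^{-2}m\log^3 2m)$ rotations give accuracy $\delta$, whatever the weights.

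*Key words:* Min Cost Flow problems, Interior Point algorithms, QR factorization, Givens rotations, electrical flows.

## 1. Introduction

Let $G=(N,A)$ be a connected network with node-arc incidence matrix $E$, and consider the Min Cost Flow (MCF) problem
$$\min\{\,cx : Ex=b,\ 0\le x\le u\,\}.$$
An Interior Point (IP) algorithm spends most of its time on systems
$$(E\Theta E^T)\,\Delta y=d, \tag{1}$$
where the positive diagonal matrix $\Theta$ changes at every iteration and becomes very ill-conditioned. These are the normal equations of $B=\Theta^{1/2}E^T$. The classical way to avoid normal equations is to triangularize $B$ by orthogonal transformations, which do not amplify errors.

Frangioni and Gentile [6] describe the obstacle to this approach. The QR factorization fills in as the Cholesky factorization does, and under an unfavourable node ordering even a star has a dense factor. They therefore select both a subgraph and an ordering for which no fill-in occurs. They close by suggesting that this requirement be relaxed.

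We show that a polylogarithmic relaxation is enough for an approximate orthogonal factorization of the whole network, in any prescribed ordering.

* The exact factor $Q$ may be dense, but its entrywise absolute value always has norm $O(\log n)$. This is tight (Theorem 4.4 and Example 4.5). For a general matrix with $n$ orthonormal columns, this norm can be $\sqrt n$.
* After zero rows are appended to $B$, an approximate Givens factorization can be computed in randomized nearly linear time, in exact arithmetic (Theorem 5.6). The overhead is polylogarithmic in the weight ratio and in the inverse error of the range. It is polynomial in the inverse error of the triangular form.
* Up to an error $\delta$, the factor $Q$ has $O(\delta^{-2}m\log^3 2m)$ nonzeros, and is produced by as many rotations (Theorem 6.1). This count does not depend on the weights, but the construction starts from the exact $Q$.

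Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 proves the bound on $Q$. Section 5, which is independent of it, presents the algorithm. Section 6 uses Section 4 to reduce the number of rotations, and Section 7 concludes.

## 2. Interior Point algorithms and orthogonal factors

The network has $n\ge2$ nodes and $m$ arcs. Parallel arcs are allowed and loops are not. The nodes are numbered $1,\dots,n$ in the prescribed order. Node $n$ is the *root*, and its row is deleted from $E$.

For a vector $f$ on the nodes and an arc $e=(u,v)$, put $\nabla f(e)=f(u)-f(v)$. A *potential* is a vector $x$ that vanishes at the root, so that $(Bx)_e=\sqrt{\theta_e}\,\nabla x(e)$. We write $B_H$ for the corresponding matrix of another network $H$. The *degree* of a node is the total weight of its arcs.

Let $B=QR$, where $Q$ has $n-1$ orthonormal columns and $R$ is upper triangular with positive diagonal. Let $\Pi=QQ^T$. If the right-hand side of (1) is written as $d=B^Tg$, then $B\Delta y=\Pi g$. In a feasible IP method, the scaled dual and primal directions are obtained from $\Pi g$ and $g-\Pi g$. Thus an iteration essentially consists in applying $\Pi$.

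Norms are Euclidean or spectral, and $|X|$ is the entrywise absolute value of $X$. We write $[X;Y]$ for $X$ stacked above $Y$, and $1_u$ for a coordinate vector. A *rotation* is a Givens rotation of two coordinates. Running times count exact real operations, including square roots and random draws.

## 3. Factorizations for MCF problems

An incomplete Givens factorization without fill-in was proposed as a preconditioner for transportation problems in [15], and is reviewed in [6]. Hierarchical orthogonal factorizations [9] rely on nested dissection and low-rank blocks. We know of no earlier nearly linear bound on the number of rotations that covers all networks.

More is known about non-orthogonal factors. Sparse approximate Cholesky factors can be computed in nearly linear time, in an ordering chosen by the algorithm [12, 13]. Fast factorizations of the inverse are given in [5]. Both allow an almost orthonormal basis of the range of $B$ to be applied quickly, but only as a product of factors that may be very ill-conditioned.

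Schild, Rao and Srivastava [17] proved that $\|\,|\Pi|\,\|=O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [10] obtained the optimal $O(\log n)$. These bounds concern the projector, which does not depend on the ordering. The proof in [17] does bound $\|\,|Q|^Tz\|$, but for an ordering chosen greedily from the vector $z$. Theorem 4.4 holds for all orderings and all $z$. Our weighted Cauchy–Schwarz step follows [17], and we credit [10] for the use of entropy in this setting.

We shall use two published results.

**Matrix Freedman inequality** [19]. Let $D_k$ be martingale differences of size $a\times b$, with $\|D_k\|\le r$. Suppose that $\sum_k\mathbb E_{k-1}D_kD_k^T$ and $\sum_k\mathbb E_{k-1}D_k^TD_k$ always have norm at most $v$. Then
$$\Pr\Big(\Big\|\sum_kD_k\Big\|\ge x\Big)\le(a+b)\exp\Big(-\frac{x^2}{2v+2rx/3}\Big). \tag{2}$$
In particular, consider a sum of independent positive semidefinite $a\times a$ matrices, each deterministic or of norm at most $1/\rho$, whose mean has norm at most 1. The sum is within $\eta\le1$ of its mean, except with probability $2a\,e^{-\rho\eta^2/3}$.

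**Expander decomposition** [16]. Let an unweighted graph with $k$ edges and a number $0<\phi<1$ be given. In time $O(k\phi^{-1}\log^4k)$ one can, with high probability, partition the nodes so that each part induces a graph of conductance at least $\phi$, and $O(\phi k\log^3k)$ edges join different parts.

## 4. Localization of the orthogonal factor

Let $L$ be the $n\times n$ Laplacian, and put $\mathcal E(f,g)=f^TLg=\sum_e\theta_e\nabla f(e)\nabla g(e)$. Fix a unit vector $z\ge0$ on the arcs, and define
$$\nu(f)=\sum_ez_e\sqrt{\theta_e}\,|\nabla f(e)|,\qquad \kappa_u=\frac13\Big(\frac1n+\sum_{e\ni u}z_e^2\Big).$$
Then $\nu$ is a seminorm with $\nu(f)^2\le\mathcal E(f,f)$, and $\kappa$ is a probability vector.

For a positive vector $p$, let $\hat p_e$ be its larger value at the two ends of $e$, and put $\mathcal I(f,p)=\sum_e\theta_e\nabla f(e)^2/\hat p_e$. We have
$$\nu(f)^2\le3\langle\kappa,p\rangle\,\mathcal I(f,p),\qquad \mathcal I(p,p)\le\mathcal E(p,\log p). \tag{3}$$
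The first inequality is Cauchy–Schwarz. The second follows from $(a-b)/a\le\log(a/b)$ for $a\ge b>0$.

### 4.1. Networks with leakage

We let current leak out of each node $u$ at rate $s\kappa_u$, and follow the columns of $Q$ as $s$ grows. Put $K=\operatorname{diag}(\kappa)$ and $L_s=L+sK$.

Let $h_j^s$ minimize $f^TL_sf$ subject to $f(j)=1$ and $f(u)=0$ for $u>j$. Let $d_j(s)$ be the minimum. Since $L_sh_j^s$ vanishes at the nodes $u<j$,
$$f^TL_sh_j^s=f(j)\,d_j(s)\quad\text{whenever $f$ vanishes at all }u>j. \tag{4}$$
We omit $s$ when it is zero. The Gram–Schmidt process shows that column $j$ of $Q$ is $Bh_j/\sqrt{d_j}$. Hence
$$\|\,|Q|^Tz\|^2=\sum_{j<n}\nu(h_j)^2/d_j .$$

For $s>0$, let $\Gamma_s=L_s^{-1}$. Let $\Gamma_s^j$ be the inverse of the principal submatrix of $L_s$ on the nodes $u<j$, padded with zeros. The maximum principle gives $0\le h_j^s\le1$, $\ \Gamma_s>0$ and $0\le\Gamma_s^j\le\Gamma_s$, all entrywise. Finally, put $\psi_j(s)=s\langle\kappa,h_j^s\rangle$.

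**Lemma 4.1.**

(a) *If $\varphi$ is nondecreasing and $\varphi(0)=0$, then $\mathcal E(h_j^s,\varphi\circ h_j^s)\le\varphi(1)\,d_j(s)$.*

(b) *We have $d_j\le d_j(s)\le d_j+\psi_j(s)$ and $d_j(2s)\le2d_j(s)$.*

(c) *For $s>0$ and every node $u$,*
$$\sum_{j=1}^n\frac{\psi_j(s)}{d_j(s)}\,h_j^s(u)=1. \tag{5}$$
*In particular, $\psi_j(s)\le d_j(s)$.*

*Proof:* For (a), take $f=\varphi\circ h_j^s$ in (4) and drop the nonnegative term containing $K$.

For (b), two applications of (4) give $d_j(s)=h_j^TL_sh_j^s=d_j+s\,h_j^TKh_j^s$, and $0\le h_j\le1$. The last inequality follows from $L_{2s}\preceq2L_s$.

By (4), the vectors $h_1^s,\dots,h_n^s$ form an $L_s$-orthogonal basis. Since $L_s\mathbf 1=s\kappa$, equation (5) is the expansion of the all-ones vector in this basis. The last claim is obtained at $u=j$. □

The next estimate holds for all $j$ at once, and this is what makes the ordering irrelevant. Put $\lambda_s(u)=\max_j\nu(\Gamma_s^j1_u)$.

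**Lemma 4.2.** *For every node $u$ and every set $\mathcal S$ of $\ell$ integer powers of two,*
$$\sum_{s\in\mathcal S}s\,\lambda_s(u)^2\le18(\ell+\log3n).$$

*Proof:* Fix $j$ and $s$, and put
$$p=(\Gamma_s-\Gamma_{2s})1_u=s\Gamma_sK\Gamma_{2s}1_u,\qquad f=(\Gamma^j_s-\Gamma^j_{2s})1_u=s\Gamma^j_sK\Gamma^j_{2s}1_u .$$
Then $p>0$ and $0\le f\le p$. The vector $\pi_s=sK\Gamma_s1_u$ is a probability vector, so $\langle\kappa,p\rangle=1/(2s)$.

We first compare $f$ with $p$. The vector $f/p$ has values in $[0,1]$ and is supported on the nodes before $j$. Therefore
$$\mathcal E(f,f/p)\le(f/p)^TL_sf=s\,(f/p)^TK\Gamma_{2s}^j1_u\le\tfrac12 .$$
On an arc with ends $a,b$ such that $p_a\ge p_b$,
$$(f_a-f_b)\Big(\frac{f_a}{p_a}-\frac{f_b}{p_b}\Big)=\frac{(f_a-f_b)^2-\frac{f_b}{p_b}(f_a-f_b)(p_a-p_b)}{p_a}\ge\frac{(f_a-f_b)^2-(p_a-p_b)^2}{2p_a}.$$
Summing with weights $\theta_e$ and using (3), we obtain $\mathcal I(f,p)\le1+\mathcal E(p,\log p)$.

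Next let $D(\pi)=\sum_v\pi(v)\log(\pi(v)/\kappa_v)$. On probability vectors, this convex function has values in $[0,\log3n]$. Put $\pi'=2sKp=2\pi_s-\pi_{2s}$, which is again a probability vector. Since $Lp=\pi_{2s}-\pi_s$ has sum zero,
$$\mathcal E(p,\log p)=\tfrac12\big\langle\pi_{2s}-\pi',\log(\pi'/\kappa)\big\rangle\le\tfrac12\big(D(\pi_{2s})-D(\pi')\big)\le D(\pi_{2s})-D(\pi_s)=:\Delta_s .$$
The first inequality is Gibbs' inequality. The second is convexity, applied to $\pi_s=(\pi_{2s}+\pi')/2$. The numbers $\Delta_s$ are nonnegative and independent of $j$. Their sum over all powers of two telescopes to at most $\log3n$.

By (3), $\nu(f)^2\le\frac3{2s}(1+\Delta_s)$. Now $\Gamma_s^j1_u$ is the sum of the vectors $f$ for the parameters $s,2s,4s,\dots$. The triangle and Cauchy–Schwarz inequalities give
$$s\lambda_s(u)^2\le\frac32\Big(\sum_{k\ge0}2^{-k/2}\Big)\sum_{k\ge0}2^{-k/2}(1+\Delta_{2^ks}).$$
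Sum over $s\in\mathcal S$, and note that $(\sum_k2^{-k/2})^2<12$. □

### 4.2. The bound for an arbitrary ordering

**Lemma 4.3.** *For every $a>0$, the sum of $\nu(h_j)^2/d_j$ over the indices with $a\le d_j<na$ is $O(\log^2n)$.*

*Proof:* Scaling all weights, we may assume $a=1$. Sums over $j$ below run over the indices in the statement.

Let $s_-$ be the largest power of two not exceeding $1/n$, and let $s_+=s_-^{-2}$. Let $\mathcal S$ consist of the $\ell=O(\log n)$ powers of two in $[s_-,s_+]$. Let $s_j$ be the first $s\in\mathcal S$ with $d_j(s)\ge2d_j$, or $s_+$ if there is none.

Since $d_j(s_-)\le d_j+s_-<2d_j$, Lemma 4.1(b) gives $d_j(s)\le4d_j$ for $s\le s_j$. Write
$$h_j=(h_j-h_j^{s_-})+\sum_{s\in\mathcal S,\ s<s_j}(h_j^s-h_j^{2s})+h_j^{s_j}.$$
We bound the three contributions separately.

*First term.* By (4), its energy is $\mathcal E(h_j^{s_-},h_j^{s_-})-d_j\le s_-$. Its total contribution is at most $ns_-\le1$.

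*Second term.* The equations for $h_j^s$ and $h_j^{2s}$ give $h_j^s-h_j^{2s}=s\Gamma_s^jKh_j^{2s}\ge0$. Hence
$$\nu(h_j^s-h_j^{2s})^2\le\Big(s\sum_u\kappa_uh_j^s(u)\lambda_s(u)\Big)^2\le\psi_j(s)\sum_u\kappa_uh_j^s(u)\,s\lambda_s(u)^2 .$$
Divide by $d_j(s)$ and sum over $j$. By (5), the result is at most $\sum_u\kappa_u\,s\lambda_s(u)^2$. Cauchy–Schwarz over $s$ and Lemma 4.2 bound the total contribution by $4\ell\cdot18(\ell+\log3n)$.

*Third term.* Apply (3) with $p=h_j^{s_j}+1/n$, and Lemma 4.1(a) with $\varphi(x)=\log(1+nx)$. This gives
$$\nu(h_j^{s_j})^2/d_j\le12\log(n+1)\,\big(\langle\kappa,h_j^{s_j}\rangle+1/n\big).$$
If $d_j(s_j)\ge2d_j$, then $\psi_j(s_j)/d_j(s_j)\ge1/2$. By (5), the indices of this kind that share a value of $s_j$ contribute at most 2 to $\sum_j\langle\kappa,h_j^{s_j}\rangle$.

Every other index has $s_j=s_+$, and then $\langle\kappa,h_j^{s_+}\rangle\le d_j(s_+)/s_+\le2/n$. Thus $\sum_j\langle\kappa,h_j^{s_j}\rangle\le2\ell+2$, and the third contribution is also $O(\log^2n)$. □

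**Theorem 4.4.** *There is an absolute constant $c$ such that $\|\,|Q|\,\|\le c\log n$ for every connected network, all positive weights and every ordering of the nodes.*

*Proof:* Splitting an arc into parallel arcs multiplies $|Q|$ on the left by a matrix with orthonormal columns. We may therefore merge parallel arcs, so that $Q$ has at most $n^3$ entries.

Apply Lemma 4.1(a) with $s=0$ and $\varphi$ the indicator of $(t,\infty)$, where $t$ is the smaller value of $h_j$ at the ends of $e$. This gives $\theta_e|\nabla h_j(e)|\le d_j$. Together with $|\nabla h_j(e)|\le1$, it yields
$$Q_{ej}^2\le\min\{\theta_e/d_j,\ d_j/\theta_e\}.$$
The entries with $\theta_e/d_j\notin[n^{-3},n^3]$ therefore form a matrix of Frobenius norm at most 1. Remove them.

The columns with $n^i\le d_j<n^{i+1}$ now involve only arcs with $n^{i-3}\le\theta_e<n^{i+4}$. Let $z^{(i)}$ be the restriction of $z$ to these arcs. By Lemma 4.3, applied to $z^{(i)}/\|z^{(i)}\|$, these columns contribute $O(\log^2n)\|z^{(i)}\|^2$. Finally, $\sum_i\|z^{(i)}\|^2\le7$. □

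**Example 4.5.** The bound is attained. Take $k\ge16$ cycles of length $k$, called rings, with arcs of weight $1/16$. Join corresponding nodes of consecutive rings by unit arcs, and join every node of ring $k$ to the root by a unit arc. Order the nodes ring by ring.

Let $j$ lie in ring $i>k/2$. Consider the vector equal to $1,\frac34,\frac12,\frac14$ at $j$ and at its copies in the three preceding rings, and zero elsewhere. Its energy shows that $d_j\le3/2$.

The current passing from ring $i$ to the next ring, or to the root, is the sum of $h_j$ over ring $i$. This sum is therefore at most $d_j\le3/2$. Since $h_j(j)=1$, every Fourier coefficient of $h_j$ on ring $i$ has modulus at least $1/2$.

For $1\le b\le k/8$, choose a frequency $\omega\in(2\pi/k)\mathbb Z$ in $[1/b,2/b]$. Then $\mu=2\sin(\omega/2)$ lies in $[1/(2b),2/b]$. By harmonicity, the coefficient at frequency $\omega$ on ring $a\le i$ is proportional to $\cosh(\beta(a-\frac12))$, where $2\cosh\beta-2=\mu^2/16$. As $\beta\le\mu$, its modulus on ring $i-b$ is at least $e^{-2}/2$.

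Taking differences along the ring multiplies this modulus by $\mu$. Hence the sum of $|\nabla h_j|$ along ring $i-b$ is at least $e^{-2}/(4b)$. Summing over $b$, half of the columns of $Q$ have $\ell_1$-norm $\Omega(\log k)$. Since $m=2k^2$, the uniform vector $z$ gives $\|\,|Q|\,\|=\Omega(\log n)$. □

## 5. Finding the rotations

Fix $0<\varepsilon,\delta\le1/2$. Put $\chi=\theta_{\max}/\theta_{\min}$ and $\Lambda=\delta^{-1}\log(2m\chi/\varepsilon)$. In this section $n$, $m$, $\theta_{\max}$ and $\theta_{\min}$ always refer to the input network. We may assume $\Lambda\le m$, since otherwise the exact Givens factorization costs $m\Lambda^{O(1)}$.

### 5.1. Submatrices of products of rotations

We work with contractions that occur as submatrices of short products of rotations. This is the block-encoding method of quantum computing [1, 8]. We prove the real versions that we need.

A *circuit* of size $k$ is an orthogonal matrix of order at most $k$, given as a product of at most $k$ rotations and sign changes. These are arranged in layers, each acting on disjoint coordinates, and the *depth* is the number of layers. A circuit *realizes* each of its submatrices, with rows and columns in any order.

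**Definition 5.1.** A matrix $X$ is *$k$-cheap* if, for every $0<\xi<1/2$, we can compute a circuit realizing a matrix within $\xi$ of $X$, with time and size $k(\Lambda+\log\frac1\xi)^{O(1)}$ and depth $(\Lambda+\log\frac1\xi)^{O(1)}$.

A cheap matrix is a contraction. Write $\operatorname{pol}(X)$ for the matrix obtained from $X$ by replacing its nonzero singular values by 1, and $X^+$ for the pseudoinverse.

**Lemma 5.2.** *Let $\sigma\ge\Lambda^{-O(1)}$.*

(a) *Transposes, direct sums, and products of $\Lambda^{O(1)}$ factors preserve cheapness, and the parameters $k$ add up. A vector of norm at most 1 with $k$ entries is $k$-cheap.*

(b) *If $X$ and the $X_i$ are cheap, so are the following, with additive parameters:*

* *$I-X^TX$;*
* *$[c_1X_1;c_2X_2;\dots]$, if $\sum c_i^2\le1$;*
* *$\sum c_iX_i$, if $\sum|c_i|\le1$.*

*If $X$ has at most $k$ rows and columns, at most two nonzeros per row, and columns of norm at most 1, then $X/\sqrt2$ is $k$-cheap.*

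(c) *If $X$ is $k$-cheap and its nonzero singular values are at least $\sigma$, then $\operatorname{pol}(X)$ is $k$-cheap.*

(d) *Let $U,V$ be $k$-cheap with the same kernel. If $V^TV-U^TU\succeq\sigma^2I$ on the orthogonal complement of this kernel, then $UV^+$ is $k$-cheap.*

*Proof:* (a) A transpose reverses the circuit, and a direct sum uses disjoint coordinates. For a product $XY$, let the two circuits share exactly the coordinates that index the columns of $X$ and the rows of $Y$. Sizes and errors add. A unit vector is produced by a binary tree of rotations, and a shorter vector needs one more coordinate.

(b) Let $X'$ consist of the other rows of the circuit in the columns of $X$. Then $I-X^TX=X'^TX'$. The stack and the linear combination are obtained by multiplying $\bigoplus X_i$, on one or both sides, by direct sums of vectors of norm at most 1 or of their transposes.

For the last claim, split each row of $X$ into two rows with at most one nonzero each. The result is a direct sum of columns, apart from zero rows. Recombine each pair of rows by $(1,1)/\sqrt2$.

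(c) Let $W$ realize $X/2$. Let $D_r$ and $D_c$ change the signs of the coordinates that index its rows and its columns, respectively. Expanding the product shows that $-WD_cW^TD_rW$ realizes $(3X-XX^TX)/2$. This is one step of the iteration in [2].

A step multiplies size and depth by a constant, and an initial error by at most 3. It sends a singular value $x$ to $x'=(3x-x^3)/2$. We have $x'\ge11x/8$ for $x\le1/2$, and $1-x'\le\frac32(1-x)^2$. Hence $O(1+\log\frac1\sigma+\log\log\frac2\xi)$ steps suffice.

(d) The matrix $H=(V^TV-U^TU)/2$ is cheap, and so is the projector $P=\operatorname{pol}(H)$. The binomial series gives
$$H^{1/2}=P\Big(I-\sum_{i\ge1}c_i(I-H^2)^i\Big),\qquad c_i>0,\quad\sum_ic_i=1.$$
Truncation after $r$ terms has error at most $(1-\sigma^4/4)^r$. Thus $H^{1/2}/2$ is cheap, and so is
$$T=\Big[\tfrac13U\,;\ \tfrac{\sqrt8}3\cdot\tfrac12H^{1/2}\Big].$$
Since $T^TT=V^TV/9$, the upper block of $\operatorname{pol}(T)\operatorname{pol}(V)^T$ is $UV^+$. □

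Only products and direct sums will be nested to unbounded depth. All exponents of $\Lambda$ below are therefore absolute constants.

### 5.2. Reducing a network

Take $\eta=c_0\Lambda^{-4}$, and let $t$ be the least integer with $4mn^2\chi(2/3)^t\le\eta^2$. For a small enough constant $c_0$,
$$\eta\le1/32,\qquad 10\,t\eta\lceil\log_2n\rceil\le\delta. \tag{6}$$
Let $\rho=\lceil c_1\eta^{-2}\log m\rceil$ for a large constant $c_1$.

All networks below have $m\Lambda^{O(1)}$ arcs and weight ratio $\exp(\Lambda^{O(1)})$, as we verify in Theorem 5.6. Each random step fails with probability at most $m^{-c}$, for any desired constant $c$. To ensure this for small networks, we run the expander decomposition on the disjoint union of all graphs treated at the same stage, padded with $m$ isolated edges. The lemmas describe the outcome when no step fails.

The first reduction is the sparsification of [18], now carried out by rotations.

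**Lemma 5.3.** *Let $G$ have $n'$ nodes and $k$ arcs. In time $k\Lambda^{O(1)}$ we can find a network $H$ on the same nodes, with $n'\Lambda^{O(1)}$ arcs, and a $k$-cheap $X$, such that*
$$XB_H=B_G,\qquad\|B_Hx\|^2\le(1+4\eta)\|B_Gx\|^2\quad\text{for all }x.$$
*The smallest weight does not decrease.*

*Proof:* Merge parallel arcs; the old rows are recovered by a direct sum of unit vectors. Group the arcs into classes whose weights agree within a factor of two.

In each class, apply the expander decomposition with $\phi=\Theta(\log^{-3}m)$, so that at most half of the arcs are left over, and repeat on those. This partitions the arcs into pieces, and each node belongs to $\Lambda^{O(1)}$ of them. By Cheeger's inequality, the normalized Laplacian of each piece has spectral gap at least $\gamma=\Omega(\log^{-6}m)$.

Consider a piece, with matrix $B_0$ and degree matrix $D$, treating the root as an ordinary node. Keep the arc $e=(u,v)$ with probability
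$$p_e=\min\{1,\ \rho\gamma^{-1}\theta_e(D_{uu}^{-1}+D_{vv}^{-1})\},$$
and give it weight $\theta_e/p_e$. This keeps $O(\rho/\gamma)$ arcs per node of the piece, on average over its nodes.

Relative to $B_0^TB_0$, every random summand has norm at most $1/\rho$. By (2), the new Laplacian is within a factor $1\pm\eta$ of the old one. Multiply its weights by $(1+\eta)/(1-\eta)$. The resulting matrix $B_1$ satisfies
$$(1+\eta)B_0^TB_0\preceq B_1^TB_1\preceq(1+4\eta)B_0^TB_0 .$$
Lemma 5.2(b,d) applies to $U=B_0D^{-1/2}/2$ and $V=B_1D^{-1/2}/2$, and $UV^+B_1=B_0$. Take the direct sum over the pieces. □

Now partition the nodes into sets $F$ and $C$, with the root in $C$. The next step is an orthogonal version of the squaring used in [14, 12]. It uses the clique sampler of [13].

**Lemma 5.4.** *Let $G$ have $n'$ nodes and $k$ arcs. In time $k\Lambda^{O(1)}$ we can find a network $H$ on the same nodes, with $n'\Lambda^{O(1)}$ arcs, and a $k$-cheap $X$ with the following properties.*

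(i) *For every vector $p$ and potential $y$, there is a potential $x$ that agrees with $y$ on $C$ and satisfies $X[p;B_Hy]=B_Gx$.*

(ii) *For every potential $x$, there is a vector $p$ with $X[p;B_Hx]=B_Gx$ and $\|p\|^2+\|B_Hx\|^2\le e^{8\eta}\|B_Gx\|^2$.*

(iii) *Degrees are multiplied by at most $2/3$ in $F$, and by at most $e^{8\eta}$ in $C$. The smallest weight is divided by at most $4\rho$.*

*Proof:* We compose three operations.

*Doubling.* Replace each $u\in F$ by two nodes $u_1,u_2$, and put $u_1=u_2=u$ for $u\in C$. Replace each arc $(u,v)$ by the arcs $(u_1,v_2)$ and $(u_2,v_1)$, each of half its weight.

The cheap map $(a,b)\mapsto(a+b)/\sqrt2$, applied to these pairs of arcs, sends the arc vector of any potential to that of its average over the two copies. Conversely, a potential of $G$ can be copied to both without changing its energy. The degrees in $F$ are halved, and the nodes $u_1$ with $u\in F$ are pairwise nonadjacent.

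*Elimination of the first copies.* Let such a node $v$ have arcs to $w_1,\dots,w_r$, with weights $\theta_1,\dots,\theta_r$ of sum $\bar\theta$. Up to signs, its rows are $a_e=\sqrt{\theta_e}\,(x_{w_e}-x_v)$. Let $q$ be the unit vector with $q_e=\sqrt{\theta_e/\bar\theta}$.

Repeat the following $\rho r$ times. Draw $e$ uniformly, draw $f$ with probability $\theta_f/\bar\theta$, and create an arc $(w_e,w_f)$ of weight $\theta_e\theta_f/(\rho(\theta_e+\theta_f))$.

The new row is a multiple of $a_e/\sqrt{\theta_e}-a_f/\sqrt{\theta_f}$. As a linear form in $a$, it has squared norm at most $1/\rho$. The expected Gram matrix of all these forms is $I-qq^T$. By (2), after rescaling the weights as before, the new rows are $V_0a$, where
$$(1+\eta)(I-qq^T)\preceq V_0^TV_0\preceq(1+4\eta)(I-qq^T).$$

Put $V=[\sqrt{1+\eta}\,q^T;V_0]$, so that $(1+\eta)I\preceq V^TV\preceq(1+4\eta)I$. Lemma 5.2(d), applied to $I/4$ and $V/4$, shows that $V^+$ is cheap. The first coordinate of $Va$ is the entry of $p$ that belongs to $v$.

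The identity $V^+Va=a$ gives (ii) for this operation. For an arbitrary number $p_v$, we have $V^+[p_v;V_0a]=a+\alpha q$ for some scalar $\alpha$. This only changes the value of $x_v$, which gives (i). New loops have zero rows on every potential, and are discarded.

*Sparsification.* Rename $u_2$ as $u$ and apply Lemma 5.3.

Each of the last two operations multiplies energies, and hence degrees, by at most $1+4\eta$. This proves (ii) and the bounds on the degrees. The bound on the smallest weight follows from the formulas for the new weights. □

Call a network *regular* if its non-root nodes have degree at most $2m\theta_{\max}$, and
$$x_v^2\le(n/\theta_{\min})\|B_Gx\|^2\quad\text{for all potentials $x$ and nodes }v. \tag{7}$$
The input network is regular, by Cauchy–Schwarz along a path to the root. Let $\Pi_F$ be the orthogonal projector onto $\{B_Gx:\ x=0\text{ on }C\}$.

**Lemma 5.5.** *Let $G$ be regular, with $n'$ nodes and $k$ arcs. Then $\Pi_F$ is $k$-cheap. Moreover, in time $k\Lambda^{O(1)}$ we can find a network $H_2$ on $C$, with $n'\Lambda^{O(1)}$ arcs, and a $k$-cheap $X_2$ with the following property. For every potential $y$ on $C$, its extension $\bar y$ of minimum energy in $G$ satisfies*
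$$(I-\Pi_F)X_2B_{H_2}y=B_G\bar y,\qquad\|B_{H_2}y\|\le e^{5t\eta}\|B_G\bar y\| .$$

*Proof:* Apply Lemma 5.4 $t$ times, and concatenate the vectors $p$. We obtain a network $H$ and a cheap matrix $[P,X]$, where $P$ acts on $p$. Properties (i) and (ii) hold for it, with the factor $e^{8t\eta}$.

For a potential $x$, let $x_F$ agree with $x$ on $F$ and vanish on $C$. By (iii), (7) and the choice of $t$,
$$\|B_Hx_F\|^2\le2\sum_{v\in F}\deg_H(v)\,x_v^2\le\eta^2\|B_Gx\|^2. \tag{8}$$

By (i) with $y=0$, the range of $P$ lies in that of $\Pi_F$. Conversely, let $g=B_Gx$ with $x=x_F$. By (ii) and (8), there is a vector $p$ with $\|Pp-g\|\le\eta\|g\|$ and $\|p\|\le e^{4t\eta}\|g\|$. Then
$$\|P^Tg\|\,\|p\|\ge g^TPp\ge(1-\eta)\|g\|^2,$$
so $\|P^Tg\|\ge\|g\|/2$. Hence $\Pi_F=\operatorname{pol}(P)\operatorname{pol}(P)^T$, which is cheap by Lemma 5.2(c).

Obtain $H_2$ from $H$ by contracting $F$ into the root and discarding loops. Let $X_2$ consist of the corresponding columns of $X$. By (i) with $p=0$, we have $X_2B_{H_2}y=B_Gx$ for some extension $x$ of $y$. Applying $I-\Pi_F$ gives $B_G\bar y$. Finally, by (ii) and (8),
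$$\|B_{H_2}y\|=\|B_H(\bar y-\bar y_F)\|\le(e^{4t\eta}+\eta)\|B_G\bar y\|.\qquad\square$$

### 5.3. The recursion

The following procedure returns a formula for a matrix. The matrix itself is never formed.

```
Procedure Basis(G)
begin
  if G has one node besides the root then return B_G / ||B_G||;
  F = first half of the non-root nodes;  C = all other nodes;
  (H1, X1)      = Lemma 5.3 for G with C contracted into the root;
  (H2, X2, Π_F) = Lemma 5.5 for G and F;
  return [Π_F, I − Π_F] · diag(X1·Basis(H1), X2·Basis(H2));
end.
```

Here $X_1$ is given zero rows for the arcs inside $C$.

**Theorem 5.6.** *Let a connected network with positive weights, any ordering of its nodes, and $0<\varepsilon,\delta\le1/2$ be given. Put $\Lambda=\delta^{-1}\log(2m\chi/\varepsilon)$. A randomized algorithm computes, in $m\Lambda^{O(1)}$ exact real operations, a product $W$ of $m\Lambda^{O(1)}$ rotations in $\Lambda^{O(1)}$ layers. It acts on the rows of $B$ and on $m\Lambda^{O(1)}$ additional zero rows.*

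*With probability at least $1-1/m$, there is a factorization $B=\hat QS\hat R$ in which $\hat Q$ has orthonormal columns, $\hat R$ is upper triangular, $\|S-I\|\le\delta$, and $\|W[\hat Q;0]-[I;0]\|\le\varepsilon$. In particular,*
$$\big\|\,W[Bx;0]-[S\hat Rx;0]\,\big\|\le\varepsilon\|Bx\|\quad\text{for all }x.$$

*Proof:* We first check the standing assumptions. The recursion has depth at most $\lceil\log_2n\rceil$.

* By (6) and Lemma 5.4(iii), the degrees of non-root nodes grow by a factor of at most 2 along a branch.
* Inequality (7) passes to $H_1$ and $H_2$. Indeed, a contraction maps the arc vector of each of their potentials to that of an extension in $G$.
* Along a branch, the smallest weight is divided by at most $(4\rho)^{t\lceil\log_2n\rceil}$.

Thus every network passed to Basis is regular, and all weight ratios are $\exp(\Lambda^{O(1)})$. The children of a network with $n'$ nodes have $n'\Lambda^{O(1)}$ arcs, so each level has $m\Lambda^{O(1)}$ arcs in total. A union bound gives the stated probability.

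The matrix $[\Pi_F,I-\Pi_F]/\sqrt2$ is cheap, and its nonzero singular values equal $1/\sqrt2$. By Lemma 5.2(c), $[\Pi_F,I-\Pi_F]$ is cheap. The output $Y$ of the whole recursion is therefore a product of $O(\log n)$ direct sums of cheap matrices. It is $m$-cheap.

We claim that a call of height $i$ returns $Y=B_GZ$, with $Z$ upper triangular and
$$e^{-10t\eta i}I\preceq Y^TY\preceq I.$$
This is clear for $i=0$. Suppose the two recursive calls return $B_{H_1}Z_1$ and $B_{H_2}Z_2$.

The first block of $Y$ is $B_G$ applied to the columns of $Z_1$, extended by zero. By Lemma 5.5, the second block is $B_G$ applied to the minimum-energy extensions of the columns of $Z_2$. Since $F$ precedes $C$, the matrix $Z$ is upper triangular.

The two blocks have orthogonal ranges. By Lemmas 5.3 and 5.5, the Gram matrix of each is at least $e^{-10t\eta}$ times that of the corresponding recursive output. The upper bound holds because $Y$ is a contraction. This proves the claim.

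At the top level, put $\hat Q=\operatorname{pol}(Y)$, $S=(Y^TY)^{1/2}$ and $\hat R=Z^{-1}$. Then $B=\hat QS\hat R$, and $\|S-I\|\le\delta$ by (6).

By Lemma 5.2(c), some circuit realizes $\hat Q$ within $\xi=\varepsilon^2/8$. Since $\hat Q$ has orthonormal columns, the other rows of these columns of the circuit have norm at most $\sqrt{2\xi}$. After permuting coordinates, the first $n-1$ columns of the circuit are thus within $\varepsilon$ of $[\hat Q;0]$. Let $W$ be its transpose.

It remains to use rotations only. A permutation takes two layers of exchanges, each a rotation and a sign change. All sign changes can be commuted to the beginning of the product. There they become rotations by $\pi$ against fresh zero rows. □

The matrices $S$ and $\hat R$ are not stored; their product is applied through $W$ and $B$.

For an IP iteration one may take $\delta=1/2$. Apply $W$ to $[g;0]$, erase all but the first $n-1$ coordinates, and apply $W^T$. This gives $\Pi g$ within $2\varepsilon\|g\|$, using $m\log^{O(1)}(2m\chi/\varepsilon)$ rotations.

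Once the rotations are stored, each layer adds a rounding error proportional to the unit roundoff [11, §19.6]. Barring underflow, $O(\log(\Lambda/\varepsilon))$ digits therefore suffice to apply them. We make no such claim for their construction.

## 6. Further improvements

Theorem 4.4 gives a much shorter product, whose length does not depend on the weights. It has the format of the row-wise Givens method [7]: there is one initially zero row for each non-root node, and every rotation combines a node row with an arc row. We use the random product formula of [3], with a martingale analysis as in [4].

**Theorem 6.1.** *Consider any connected network, positive weights and ordering, and let $0<\delta\le1$. There is $k=O(\delta^{-2}m\log^2n\,\log2m)$ for which the following objects exist.*

(a) *A matrix $\tilde Q$ with at most $k$ nonzeros and $\|\tilde Q-Q\|\le\delta$.*

(b) *A product $W$ of $k$ rotations, each between one of the $n-1$ node rows and one of the $m$ arc rows, such that $\|W[0;Bx]-[Rx;0]\|\le\delta\|Bx\|$ for all $x$.*

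*Both can be found from $Q$ in randomized time polynomial in $m$ and $1/\delta$.*

*Proof:* Let $r_e$ and $c_j$ be the row and column sums of $|Q|$, and note that $c_j\ge1$. By Theorem 4.4,
$$\zeta:=\sum_er_e^2+\sum_jc_j^2\le(n-1+m)\,\|\,|Q|\,\|^2=O(m\log^2n).$$
Draw a pair $(e,j)$ with probability $p_{ej}=|Q_{ej}|(r_e+c_j)/\zeta$. Put
$$w=Q_{ej}/p_{ej},\qquad J=w\,(1_j1_e^T-1_e1_j^T),$$
and let $P$ be the projector onto the coordinates $j$ and $e$. Then
$$|w|\le\zeta,\qquad \mathbb E\,w^2P\preceq\zeta I,\qquad \mathbb EJ=\Omega:=\begin{bmatrix}0&Q^T\\-Q&0\end{bmatrix}.$$
For the middle bound, the matrix is diagonal, and its entry at $e$ is $\zeta\sum_j|Q_{ej}|/(r_e+c_j)\le\zeta$. The entry at $j$ is bounded in the same way.

Take $k$ independent copies $J_1,\dots,J_k$, where $k$ is a large constant times $\delta^{-2}\zeta\log2m$. Apply (2) with $r=2\zeta/k$ and $v=\zeta/k$. With probability at least $3/4$, the average of the copies is within $\delta$ of $\Omega$. This proves (a).

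For (b), put $\tau=\pi/(2k)$ and $W_i=\exp(\tau J_i)$, which is a rotation. Let $W=W_k\cdots W_1$ and $\bar W=\mathbb EW_i$. For unit vectors $x,y$,
$$|x^T(e^{\tau J}-I-\tau J)y|\le\tfrac12\tau^2w^2\|Px\|\,\|Py\| .$$
By Cauchy–Schwarz, the right-hand side has expectation at most $\tau^2\zeta/2$. Since $\|\Omega\|=1$, we get $\|\bar W-e^{\tau\Omega}\|\le\tau^2\zeta$. Hence
$$\|\bar W^k-e^{\pi\Omega/2}\|\le k\tau^2\zeta\le\delta/2 .$$

The matrix $W-\bar W^k$ is the sum of the martingale differences
$$D_i=\bar W^{k-i}(W_i-\bar W)W_{i-1}\cdots W_1 .$$
Each has norm at most $2\tau\zeta$. Both conditional second moments of $D_i$ have norm at most $\tau^2\zeta$, because
$$\mathbb E(W_i-\bar W)(W_i-\bar W)^T\preceq\mathbb E(W_i-I)(W_i-I)^T\preceq\tau^2\,\mathbb E\,w^2P,$$
and likewise for the transposed product. By (2), $\|W-\bar W^k\|\le\delta/2$ with probability at least $3/4$.

Finally, $e^{\alpha\Omega}[0;Q]=[\sin\alpha\,I;\ \cos\alpha\,Q]$. Hence $e^{\pi\Omega/2}[0;B]=[R;0]$, which proves (b). □

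## 7. Conclusion

The ordering of the nodes decides the fill-in of the exact factors of a network matrix. For the orthogonal factor at a fixed accuracy, however, every ordering admits a representation of nearly linear size. With additional zero rows, and a polylogarithmic dependence on the weight ratio, an approximate Givens factorization can also be computed in nearly linear time.

The exponents in Theorem 5.6 are large, and we do not claim that the algorithm is faster than existing solvers for (1). Two questions remain open. The first is whether the short products of Theorem 6.1 can be found in nearly linear time. The second is whether the triangular form, like the range, can be obtained with a polylogarithmic dependence on the accuracy.

## References

[1] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, R. D. Somma, Simulating Hamiltonian dynamics with a truncated Taylor series, *Phys. Rev. Lett.* 114 (2015).

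[2] Å. Björck, C. Bowie, An iterative algorithm for computing the best estimate of an orthogonal matrix, *SIAM J. Numer. Anal.* 8 (1971).

[3] E. Campbell, Random compiler for fast Hamiltonian simulation, *Phys. Rev. Lett.* 123 (2019).

[4] C.-F. Chen, H.-Y. Huang, R. Kueng, J. A. Tropp, Concentration for random product formulas, *PRX Quantum* 2 (2021).

[5] D. Cheng, Y. Cheng, Y. Liu, R. Peng, S.-H. Teng, Efficient sampling for Gaussian graphical models via spectral sparsification, *COLT* 2015.

[6] A. Frangioni, C. Gentile, technical report on subgraph-based preconditioners for Min Cost Flow problems. See also: New preconditioners for KKT systems of network flow problems, *SIAM J. Optim.* 14 (2004), 894–913.

[7] A. George, M. T. Heath, Solution of sparse linear least squares problems using Givens rotations, *Linear Algebra Appl.* 34 (1980).

[8] A. Gilyén, Y. Su, G. H. Low, N. Wiebe, Quantum singular value transformation and beyond, *STOC* 2019.

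[9] A. Gnanasekaran, E. Darve, Hierarchical orthogonal factorization: sparse square matrices, arXiv:2010.06807.

[10] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, A tight bound on localization of electrical flows, preprint, 2026.

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[12] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, *STOC* 2016.

[13] R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, *FOCS* 2016.

[14] R. Peng, D. A. Spielman, An efficient parallel solver for SDD linear systems, *STOC* 2014.

[15] L. Portugal, F. Bastos, J. Júdice, J. Paixão, T. Terlaky, An investigation of interior-point algorithms for the linear transportation problem, *SIAM J. Sci. Comput.* 17 (1996).

[16] T. Saranurak, D. Wang, Expander decomposition and pruning: faster, stronger, and simpler, *SODA* 2019.

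[17] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, *SODA* 2018.

[18] D. A. Spielman, S.-H. Teng, Spectral sparsification of graphs, *SIAM J. Comput.* 40 (2011).

[19] J. A. Tropp, Freedman's inequality for matrix martingales, *Electron. Commun. Probab.* 16 (2011).
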